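\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\mD}{\textnormal{mDatalog}}
\newcommand{\EXP}{\textnormal{\textsc{Exptime}}}
\newcommand{\ACK}{\textnormal{\textsc{Ackermann}}}
\newcommand{\rel}[1]{\textnormal{\textbf{#1}}}
\newcommand{\Label}{\rel{label}}
\newcommand{\Child}{\rel{child}}
\newcommand{\Desc}{\rel{desc}}
\newcommand{\Sib}{\rel{are\_siblings}}
\newcommand{\Root}{\rel{root}}
\newcommand{\Leaf}{\rel{leaf}}
\newcommand{\Fc}{\rel{firstchild}}
\newcommand{\Ns}{\rel{nextsibling}}
\newcommand{\Ls}{\rel{lastsibling}}
\newcommand{\I}[1]{\mathit{#1}}
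\newcommand{\OK}{\I{Ok}}
\newcommand{\op}[1]{\mathrm{#1}}
\newcommand{\markEnd}{\hfill$\lrcorner$}

\begin{document}
\title{Monadic datalog containment on unranked data trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frochaux and Schweikardt (2013) proved that containment of monadic datalog
queries is decidable on unordered labeled trees with the child, descendant
and sibling relations. We extend this theorem in two ways to trees whose
nodes carry data values, in both cases allowing stratified negation. If
values are compared by inequalities only, containment is 2\EXP-complete,
as it is without data. If the sibling relation is omitted, a rule may also
join on one data value, provided that all its comparisons involve this
value. Containment is then decidable and \ACK-complete. Adding either the
sibling relation or a second, independent comparison to such rules makes
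it undecidable.
\end{abstract}

\section{Introduction}

On finite trees over a finite alphabet, the containment problem for monadic
datalog is well understood. Gottlob and Koch \cite{GK} proved it decidable
for ordered trees. Abiteboul \emph{et al.}\ \cite{ABMW} raised the question
for unordered trees with the child and the descendant relation. Frochaux and
Schweikardt \cite{FS13} settled it by a translation into monadic second-order
logic (MSO), for a schema that also has the sibling relation. With child and
descendant, the problem was later shown to be 2\EXP-complete \cite{FGS,FS16}.

In a \emph{data tree}, every node also carries a value from an infinite
domain. Once rules may test these values for equality, containment is
undecidable \cite{ABMW}. It is known to be decidable on trees of bounded
depth \cite{ABMW}, for downward programs, and for programs without the
descendant relation that are linear, or are connected and run on ranked
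trees \cite{MMW}. Boja\'nczyk \emph{et al.}\ \cite{BMW} strengthened the
results on downward and linear programs by finding counterexamples of bounded
clique-width. All these results restrict the trees, the navigation or the
recursion, and so they do not contain the theorem of \cite{FS13}.

Other work restricts the comparisons, for languages without datalog
recursion. Czerwi\'nski \emph{et al.}\ \cite{CDMP} decide containment of
unions of conjunctive queries in which no conjunctive query mixes equalities
and inequalities. Figueira and Segoufin \cite{FSeg} decide satisfiability of
vertical XPath. This logic has nested negation and a Kleene star on paths,
but no recursion passes through its data tests.

Here we extend the theorem of \cite{FS13} to data trees. Recursion is
unrestricted, and stratified negation is allowed.
\begin{itemize}
\item With any number of data inequalities, but no equalities, containment is
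2\EXP-complete for the full schemas of \cite{FS13}, on unordered and on
ordered trees (Theorem~\ref{thm:neq}).
\item Call a rule \emph{tame} if it has no equality, or if it joins on one
data value and all its comparisons involve this value. For example, all rules
with at most one comparison are tame. On unordered trees without the sibling
relation, containment of tame programs is decidable and \ACK-complete
(Theorem~\ref{thm:tame}).
\item Containment is undecidable, even without negation, if we allow the
sibling relation and one equality per rule, or two equalities per rule, or
one equality and one inequality per rule (Theorem~\ref{thm:undec}).
\end{itemize}
The first result has the theorem of \cite{FS13} as a special case. The second
is the main one. Tame programs include the language for which the question in
\cite{ABMW} was posed, as well as vertical XPath without the Kleene star, and
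they can follow chains of references of any length. Their containment problem
has no primitive recursive reduction to MSO on trees, since it is \ACK-hard.

For the first result we adapt the data cut method of \cite{CDMP} to recursive
programs. For the second we borrow two ideas from \cite{FSeg}: subtrees can be
duplicated with renamed values, and their descriptions can be
well-quasi-ordered. The new difficulty is that a derivation may enter and
leave a subtree unboundedly often, in an order that must remain well-founded.
We handle this by using one copy of the subtree for each entry, and by
replacing data values with values whose facts were derived no later
(Lemma~\ref{lem:complete}).

Section~\ref{sec:prelim} introduces data trees and the query languages.
Section~\ref{sec:spec} removes negation and analyses partial matches of rule
bodies. Section~\ref{sec:qcp} proves the results on containment and draws the
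consequences for equivalence and satisfiability.

\section{Preliminaries}\label{sec:prelim}

\subsection{Data Trees}

Let $\Sigma$ be a finite non-empty alphabet. A \emph{$\Sigma$-labeled data
tree} $T$ is a finite rooted tree with node set $V$, a labeling
$\lambda:V\to\Sigma$, and a map $\delta:V\to\NN$ that gives each node a
\emph{value}. It is \emph{ordered} if the children of each node are linearly
ordered. We write $T_v$ for the subtree rooted at $v$.

We use the following schemas, of which all but $\tau_{\op{vert}}$ are named as
in \cite{FS13}:
\begin{align*}
\tau_{\op{vert}}&:=\{\Label_\alpha:\alpha\in\Sigma\}\cup\{\Child,\Desc,\Root,\Leaf\},\\
\tau'_u&:=\tau_{\op{vert}}\cup\{\Sib\},\\
\tau'_o&:=\tau_{\op{vert}}\cup\{\Fc,\Ns,\Ls\},\\
\tau_{\I{GK}}&:=\tau'_o\setminus\{\Child,\Desc\}.
\end{align*}
The atoms $\Child(x,y)$, $\Desc(x,y)$, $\Fc(x,y)$ and $\Ns(x,y)$ say that $y$
is, respectively, a child, a proper descendant, the first child and the next
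sibling of $x$. The atom $\Sib(x,y)$ says that $x$ and $y$ are distinct and
have the same parent. The unary relations have the meaning that their names
suggest.

Values are accessed through \emph{comparisons}. The \emph{equality} $x\sim y$
means $\delta(x)=\delta(y)$, and the \emph{inequality} $x\not\sim y$ means
$\delta(x)\neq\delta(y)$.

\subsection{Monadic Datalog with Negation}

A \emph{rule} of schema $\tau$ has the form $P(x)\leftarrow b_1,\ldots,b_\ell$.
Here $P$ is a unary \emph{intensional} predicate, and each $b_i$ is an atom
over $\tau$, an intensional atom, or a negated intensional atom. Variables
range over all nodes. (A rule can always be made safe with a predicate
$\I{Node}$, defined by $\I{Node}(x)\leftarrow\Label_\alpha(x)$ for
$\alpha\in\Sigma$.)

A \emph{program} is a finite set of rules whose intensional predicates are
divided into strata. A rule may use predicates from the stratum of its head or
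from lower strata, and it may negate only the latter. The strata are evaluated
in turn as least fixed points. A \emph{query} $Q$ is a program with a
distinguished intensional predicate, and $Q(T)$ is the set of nodes at which
this predicate holds. We write $\mD^\neg(\tau)$ for the set of these queries,
and $\mD(\tau)$ for those without negation.

\subsection{Tame Rules}

The equalities of a rule generate an equivalence relation on its variables.
The rule is \emph{tame} if it has no equality, or if a single equivalence
class $C$ contains at least one variable of every comparison. We call $C$ the
\emph{join class}, and put $C=\emptyset$ if there is no equality. A query is
tame if all its rules are. Thus a tame rule may have the comparisons $x\sim y$,
$y\sim z$, $z\not\sim u$. A rule whose comparisons are $x\sim y$, $u\sim v$, or
$x\sim y$, $u\not\sim v$, is not tame.

\begin{Example}
The following tame program finds the items that cannot be reached from the
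root by a chain of references.
\begin{align*}
\I{Reach}(x)&\leftarrow\Root(x)\\
\I{Reach}(y)&\leftarrow\I{Reach}(x),\ \Child(x,u),\ \Label_{\I{ref}}(u),\
   \Label_{\I{item}}(y),\ u\sim y\\
\I{Lost}(x)&\leftarrow\Label_{\I{item}}(x),\ \neg\I{Reach}(x)
\end{align*}
The references may form an arbitrary directed graph.\markEnd
\end{Example}

\subsection{Ackermannian Complexity}

Let $F_\omega$ be the Ackermannian function of the fast-growing hierarchy. The
class \ACK{} consists of the problems decidable in time $F_\omega(p(n))$ for
some primitive recursive $p$. Hardness refers to primitive recursive
reductions. The class is unchanged if an elementary function is applied to
the time bound \cite{Schmitz}. We need the following quantitative form of
Dickson's lemma.

\begin{Theorem}[Figueira \emph{et al.}\ \cite{FFSS}; see also \cite{Schmitz}]
\label{thm:dickson}
There is a primitive recursive $p$ with the following property. Let $c\geq2$,
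and let $x_0,x_1,\ldots$ be vectors in $\NN^k$ such that the entries of $x_i$
are at most $c^{i+2}$, and there are no $i<j$ with $x_i\leq x_j$
componentwise. Then the sequence has length at most $F_\omega(p(k+c))$.\markEnd
\end{Theorem}

\section{Specifications and Partial Matches}\label{sec:spec}

We write $Q_1\subseteq Q_2$ if $Q_1(T)\subseteq Q_2(T)$ for all data trees $T$.

\subsection{From Queries to Specifications}

For an alphabet $\Gamma$ and $\Delta\subseteq\Gamma$, the \emph{label
condition} $\Label_\Delta(x)$ says that the label of $x$ lies in $\Delta$. A
\emph{pattern} is a rule body without intensional atoms. A \emph{match} of a
body is a map from its variables to nodes that makes it true.

A \emph{specification} $(\PP,\UU)$ consists of a negation-free program $\PP$
with a predicate $\OK$, and a finite set $\UU$ of patterns. Both may use label
conditions. A \emph{model} is a data tree in which $\PP$ derives $\OK$ at
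every node and no pattern of $\UU$ has a match.

\begin{Lemma}\label{lem:spec}
Given $\Sigma$ and $\mD^\neg$-queries $Q_1,Q_2$, of total length $n$, one can
compute in exponential time a specification that has a model iff
$Q_1\not\subseteq Q_2$. It has at most $n$ patterns, and each rule and pattern
has at most $n$ variables and $O(n)$ atoms. Apart from label conditions and
intensional atoms, each body is empty or has the same atoms as a body of $Q_1$
or $Q_2$.
\end{Lemma}
\begin{proof}
Make the intensional predicates of the two queries disjoint. Let $I$ be the
set of all of them, and let $G_1,G_2$ be the distinguished ones. Put
$\Gamma:=\Sigma\times2^I$. We read a label $(\alpha,J)$ as the claim that
exactly the predicates in $J$ hold at the node. Atoms $\Label_\alpha(y)$ become
label conditions in the obvious way.

Each rule of $Q_1$ or $Q_2$, with head $P(x)$, contributes a pattern and a
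rule. The pattern is its body, with all positive and negated intensional atoms
read from the labels, together with the condition that $P$ is not claimed at
$x$. The rule of $\PP$ is obtained by reading only the negated atoms from the
labels. Finally, let $\Delta$ be the set of labels that claim $G_1$ but not
$G_2$. For each $(\alpha,J)\in\Gamma$ with $J=\{P_1,\ldots,P_\ell\}$, add
\[
\OK(x)\leftarrow\Label_{(\alpha,J)}(x),\ P_1(x),\ldots,P_\ell(x),\
\Label_\Delta(y).
\]

A counterexample to $Q_1\subseteq Q_2$, labeled with the true claims, is a
model. Conversely, we show by induction on the strata that the claims in a
model are correct. Suppose that they are correct below some stratum. Since no
pattern matches, the claimed relations of this stratum are closed under its
rules, so they contain the true ones. Moreover, $\PP$ derives exactly the true
facts of this stratum, and since $\OK$ holds everywhere, it derives all claimed
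ones. So all claims are correct, and a node with a label in $\Delta$ witnesses
$Q_1\not\subseteq Q_2$.
\end{proof}

\subsection{Completions}

Fix a tame rule or pattern with join class $C$ and at most $n$ comparisons.
Let $X$ be a set of its variables and $f:X\to\NN$. A \emph{completion} of $f$
is an assignment $\beta$ of values to the other variables such that
$f\cup\beta$ satisfies all comparisons. Let $A(f)$ be the set of completions,
and call $f$ \emph{viable} if $A(f)\neq\emptyset$. For every permutation $\pi$
of $\NN$ we have $A(\pi f)=\pi A(f)$.

The set $X$ is \emph{narrow} if it meets $C$, and \emph{wide} otherwise. If $X$
is narrow, a viable $f$ is constant on $X\cap C$, and this one value is the
\emph{record} of $f$. If $X$ is wide, the record of $f$ is $f$ itself.

Part (b) of the next lemma is the usual linear algebra bound for
representative families, cf.\ \cite{Frankl,Monien}.

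\begin{Lemma}\label{lem:compl}
\begin{enumerate}[(a)]
\item Viable maps on $X$ with the same record have the same completions.
\item Let $X$ be wide, and let $f_1,\ldots,f_\ell:X\to\NN$ satisfy
$A(f_j)\not\subseteq\bigcup_{i<j}A(f_i)$ for all $j$. Then $\ell\leq2^n$.
Hence every family of maps on $X$ has a subfamily of at most $2^n$ viable maps
with the same union of completion sets.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) We may assume that $X$ is narrow. Let $f,f'$ be viable with record $e$,
and let $\beta\in A(f)$. Then $f'\cup\beta$ has the value $e$ throughout $C$, so
it satisfies the equalities. Every inequality links a variable in $C$ to some
variable $z$. If $z\in X$, then $f'(z)\neq e$ because $f'$ is viable. Otherwise
$\beta(z)\neq e$ because $\beta\in A(f)$. Thus $\beta\in A(f')$.

(b) Choose $\beta_j\in A(f_j)\setminus\bigcup_{i<j}A(f_i)$. The comparisons
between $X$ and its complement are inequalities, say $x_t\not\sim y_t$ with
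$x_t\in X$, for $t=1,\ldots,s$. All other comparisons hold under every
$f_i\cup\beta_j$. Hence $\beta_j\in A(f_i)$ iff
\[
m_{ij}:=\prod_{t=1}^s\bigl(f_i(x_t)-\beta_j(y_t)\bigr)\neq0 .
\]
The matrix $(m_{ij})$ is triangular with non-zero diagonal, so it has rank
$\ell$. Expanding the product writes it as a sum of $2^s$ matrices of rank at
most one. Thus $\ell\leq2^n$. The subfamily is obtained by choosing maps
greedily.
\end{proof}

\subsection{Facts and Steps}\label{sec:steps}

In this subsection, $(\PP,\UU)$ is a specification with tame rules and
patterns that uses only $\Child$, $\Desc$, comparisons and label conditions.
We break its bodies into steps that involve a node and at most one neighbour.

We first make the bodies tree-shaped, as in \cite{GKS}. Add a new variable
$x_\top$ to a given body. A \emph{shape} for it is a rooted tree whose vertices
are the classes of a partition of the variables, with each edge marked
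$\Child$ or $\Desc$, such that
\begin{itemize}
\item the class of $x_\top$ is the root,
\item for each atom $\Child(x,y)$, an edge marked $\Child$ leads from the class
of $x$ to that of $y$, and
\item for each atom $\Desc(x,y)$, the class of $y$ is a proper descendant of
that of $x$.
\end{itemize}
Each shape gives a new body: identify the variables in each class, and replace
the $\Child$ and $\Desc$ atoms by the edges of the shape. A match of the new
body gives a match of the old one. Conversely, extend a match of the old body
by sending $x_\top$ to the root of the data tree. The ancestor order on its
image then defines a shape that it matches. So we may replace each rule and
pattern by those for its shapes. Identifying variables preserves tameness.

We keep the variables of different bodies apart. View the shape of each body
as an undirected tree, and give it an \emph{origin}: the head variable for a
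rule, and $x_\top$ for a pattern. The \emph{successors} of a variable $y$ are
its neighbours further from the origin. Let $X_y$ consist of $y$ and all
variables reachable from it through successors.

For each $y$ we introduce predicates $M_y$ and $N_y$. A \emph{fact} is either
an intensional predicate of $\PP$, or an expression $M_y(\rho)$ or $N_y(\rho)$,
where $\rho$ is the record of a viable map on $X_y$. The fact is \emph{wide} in
the latter case if $X_y$ is wide. All other facts are \emph{narrow}, and they
contain at most one value. We speak of $\PP$-facts and $\UU$-facts according to
where the predicate comes from. An \emph{alarm} is a fact $M_x(\rho)$ where $x$
is the origin of a pattern.

There are the following \emph{steps}, for each label $a$ and value $d$.
\begin{itemize}
\item Let $y$ have successors $z_1,\ldots,z_j$, let $a$ satisfy the label
conditions on $y$, and let $f:X_y\to\NN$ be viable with $f(y)=d$. Let $\rho$ be
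the record of $f$, and $\rho_i$ that of its restriction $f_i$ to $X_{z_i}$.
There is a \emph{local step at $(a,d)$} with conclusion $M_y(\rho)$. Its
premises are $N_{z_1}(\rho_1),\ldots,N_{z_j}(\rho_j)$ and the intensional
predicates that the body requires of $y$.
\item For a rule with head $P(x)$, there is a local step at $(a,d)$ from each
fact $M_x(\rho)$ to $P$.
\item Let $z$ be a successor of $y$. If they are linked by $\Child(y,z)$ or
$\Desc(y,z)$, there is a \emph{child step} from each $M_z(\rho)$ to
$N_z(\rho)$. In the case of $\Desc$ there is also one from $N_z(\rho)$ to
$N_z(\rho)$. If the link is $\Child(z,y)$ or $\Desc(z,y)$, the same steps are
\emph{parent steps} instead.
\end{itemize}
In a data tree, a local step at $(\lambda(v),\delta(v))$ derives its conclusion
at $v$ from its premises at $v$. A child step or parent step derives its
conclusion at $v$ from its premise at a child or at the parent of $v$,
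respectively. Permutations of $\NN$ map steps to steps. A conclusion contains
no values other than $d$ and those of the premises.

\begin{Lemma}\label{lem:steps}
The steps derive an intensional predicate $P$ at a node $v$ iff $\PP$ derives
$P(v)$. They derive an alarm at the root iff some pattern of $\UU$ has a match.
\end{Lemma}
\begin{proof}
Call $h:X_y\to V$ a \emph{partial match} if $\delta\circ h$ is viable and $h$
satisfies all other atoms on $X_y$, with intensional atoms interpreted by the
least fixed point of $\PP$. Its record is that of $\delta\circ h$.

Induction on derivations shows the following. Every derived intensional fact
is true. If $M_y(\rho)$ is derived at $v$, there is a partial match with record
$\rho$ and $h(y)=v$. The same holds for $N_y(\rho)$, except that $h(y)$ is
related to $v$ as the link to $y$ prescribes. Only the first kind of local step
needs an argument. Let $\beta\in A(f)$, and let $h_1,\ldots,h_j$ be partial
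matches for the premises. By Lemma~\ref{lem:compl}(a), we can replace each
$f_i$ in turn by $\delta\circ h_i$, without losing the completion $\beta$ or
changing the record. So the $h_i$ and $y\mapsto v$ form the required partial
match.

Conversely, the restrictions of a match to the sets $X_y$ are partial matches.
Once the intensional atoms of the match have been derived, the steps derive the
records of these restrictions, working towards the origin. Induction on the
stages of the fixed point now gives the first statement. The second follows
because $x_\top$ can be sent to the root.
\end{proof}

From here on, when steps are used, $n\geq1$ bounds the number of variables and
of comparisons in a body, $m$ is the number of predicates, and $K:=m2^n$.

A set $F'$ of facts \emph{subsumes} a set $F$, in symbols $F\sqsubseteq F'$, if
$F'$ contains all narrow facts of $F$, and for each wide fact $R(f)\in F$ we
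have
\[
A(f)\ \subseteq\ \bigcup\{A(f'):R(f')\in F'\}.
\]
This relation is a preorder that contains inclusion and is invariant under
permutations. It is decidable for finite sets, since completions need only be
tried with the values present and $n$ further ones. By
Lemma~\ref{lem:compl}(b), a sequence of wide facts, none of which is subsumed
by its predecessors, has length at most $K$. In particular, every set of facts
is subsumed by a subset with at most $K$ wide facts.

\begin{Lemma}\label{lem:mono}
If $F$ subsumes the premises of a step, then its conclusion is subsumed by the
conclusions of those steps of the same kind (and, for local steps, at the same
$(a,d)$) whose premises lie in $F$.
\end{Lemma}
\begin{proof}
Child and parent steps preserve records, so the claim is immediate for them.
For a step from $M_x(\rho)$ to $P$, it suffices that $F$ contains some
$M_x$-fact.

Consider a local step given by a map $f$, and let $\beta\in A(f)$. Treat the
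wide premises $N_{z_i}(f_i)$ one after another. The current assignment to the
variables outside $X_{z_i}$ is a completion of $f_i$. It is therefore a
completion of some $f_i'$ with $N_{z_i}(f_i')\in F$, and we replace $f_i$ by
$f_i'$. We end with a map $f'$ that has the completion $\beta$ and gives a step
with premises in $F$. As $\beta$ was arbitrary, this proves the claim for a
wide conclusion. A narrow conclusion is unchanged, since no value on $C$ was
replaced.
\end{proof}

Patterns give rise to no parent steps. Hence the $\UU$-facts derivable at a
node depend only on its subtree. The \emph{profile} $\op{prof}(t)$ of a data
tree $t$ is the set of $\UU$-facts derivable at its root. For a set $\Pi$ of
$\UU$-facts, let $\op{cl}_{a,d}(\Pi)$ be its closure under the local steps of
$\UU$ at $(a,d)$. Let $\Pi^\uparrow$ be the set of conclusions of child steps
with a premise in $\Pi$. By Lemma~\ref{lem:mono}, both operations are monotone
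with respect to $\sqsubseteq$. If the root of $t$ has label $a$, value $d$ and
immediate subtrees $t_j$, then
\begin{equation}\label{eq:prof}
\op{prof}(t)=\op{cl}_{a,d}\Bigl(\bigcup_j\op{prof}(t_j)^\uparrow\Bigr).
\end{equation}

\section{Query Containment, Equivalence, and Satisfiability on Data Trees}
\label{sec:qcp}

As in \cite{FGS,FS16}, the alphabet is part of the input.

\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
The query containment problem (QCP) for a class $L$ of queries
\begin{description}
\item[\normalfont\textit{Input:}] An alphabet $\Sigma$ and queries $Q_1,Q_2\in L$.
\item[\normalfont\textit{Question:}] Does $Q_1(T)\subseteq Q_2(T)$ hold for all
$\Sigma$-labeled data trees $T$?
\end{description}
\end{minipage}}\end{center}

\subsection{Query Containment with Inequalities}

We rely on two results about trees without data.

\begin{Theorem}[Frochaux, Grohe, Schweikardt \cite{FGS}; Frochaux, Schweikardt
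\cite{FS16}]\label{thm:known}
The QCP for $\mD(\tau_{\I{GK}})$ on ordered trees is in \EXP. The QCP for
$\mD(\tau_{\op{vert}})$ on unordered trees is $2\EXP$-hard.\markEnd
\end{Theorem}

The lower bound is stated in \cite{FS16} for Boolean queries, which ask whether
the root is selected. With $\Root$, these are a special case of our queries.

\begin{Theorem}\label{thm:neq}
The QCP is $2\EXP$-complete for $\mD^\neg(\tau'_u\cup\{\not\sim\})$ on
unordered data trees, and for $\mD^\neg(\tau'_u\cup\tau'_o\cup\{\not\sim\})$ on
ordered data trees.
\end{Theorem}

Hardness follows from Theorem~\ref{thm:known}. The upper bound need only be
shown for ordered trees, since queries of the first kind ignore the order. Let
$(\PP,\UU)$ be the specification from Lemma~\ref{lem:spec}, with alphabet
$\Gamma$, and let $n$ be the length of the input. For a node $v$, let $Z_v$ be
the set of nodes in the subtrees rooted at $v$ and at its later siblings.

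\begin{Lemma}\label{lem:cut}
If $(\PP,\UU)$ has a model, then it has one in which, for every node $v$, at
most $K_0:=n^28^n$ values occur both inside and outside $Z_v$.
\end{Lemma}
\begin{proof}
Among the models with a given underlying labeled tree, let $T$ have the largest
number of distinct values. Fix $v$. A node $u\in Z_v$ has one of three
\emph{positions}: it is $v$, it is a later sibling of $v$, or it is neither.
For $w\notin Z_v$, each binary relation of $\tau'_u\cup\tau'_o$ between $u$ and
$w$ is determined by $w$ and the position of $u$.

Consider a pattern, a set $X$ of its variables, and a position for each
variable in $X$. The set $X$ is wide, as there are no equalities. Take all maps
$h:X\to Z_v$ with these positions that satisfy all atoms on $X$. By
Lemma~\ref{lem:compl}(b), we can choose at most $2^n$ of them such that the
union of the sets $A(\delta\circ h)$ stays the same. Let $S$ be the set of
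values of the nodes used by any chosen map. Then
$|S|\leq n\cdot4^n\cdot2^n\cdot n=K_0$.

Let $\pi$ be a permutation that fixes $S$ pointwise and sends all other values
in $Z_v$ to values that do not occur in $T$. Obtain $T'$ by applying $\pi$
inside $Z_v$ only. Every inequality of $T$ still holds in $T'$, so $\PP$ still
derives $\OK$ everywhere.

Suppose that a pattern has a match $h$ in $T'$. Let $X:=h^{-1}(Z_v)$, and let
$f$ and $\beta$ be the restrictions of $\delta\circ h$ to $X$ and to its
complement. Then $\beta\in A(\pi f)$, so $\pi^{-1}\beta\in A(f)$. Hence
$\pi^{-1}\beta\in A(\delta\circ h')$ for a chosen map $h'$ with the same
positions as $h$ on $X$. Since $\pi$ fixes the values of $h'$, also
$\beta\in A(\delta\circ h')$. Replacing $h$ by $h'$ on $X$ gives a match in
$T$, a contradiction.

So $T'$ is a model. If a value not in $S$ occurred both inside and outside
$Z_v$, then $T'$ would have more distinct values than $T$.
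\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neq}]
We encode the models of Lemma~\ref{lem:cut} by trees without data. Let
$k:=3K_0+1$, and call $1,\ldots,k$ \emph{names}. A \emph{term} is an ordered
tree built from a leaf symbol $\#$, unary symbols $\nu_j$, and binary symbols
$(a,j)$, where $a\in\Gamma$ and $j$ is a name. The binary nodes are its
\emph{main nodes}. A term is \emph{proper} if contracting the unary nodes
leaves the first-child/next-sibling encoding of a tree, with $\#$ for missing
nodes. It then denotes a data tree on its main nodes. Two of them have equal
values iff they have the same name $j$ and no $\nu_j$ lies on the path between
them. Equivalently, they have the same name $j$ and the same nearest
$\nu_j$-ancestor, or none.

Every model $T$ as in Lemma~\ref{lem:cut} is denoted by a proper term, up to
renaming of values. To see this, consider the binary encoding of $T$, in which
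the subtree at $v$ has the node set $Z_v$. The \emph{territory} of a value is
the smallest connected set containing all its occurrences. Each edge lies in at
most $K_0$ territories, so each node lies in at most $k$. Process the
territories by increasing depth of their top nodes. An earlier territory that
meets the current one contains its top node. Hence we can assign names so that
intersecting territories get different ones. Give each node the name of its
value, and insert $\nu_j$ above the top node of each territory with name $j$.
For a node with name $j$, the nearest $\nu_j$-ancestor is then the one inserted
for its own value, as required.

Next we translate the rules. We treat each pattern as a rule with head
$\I{Bad}(x)$, for one of its variables $x$. For a rule $r$ with head $P(x)$,
consider proper terms whose nodes are marked with sets of variables of $r$.
There is a bottom-up tree automaton with $k^{O(n)}$ states which checks that
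each variable marks exactly one node, that this is a main node, and that all
atoms of $r$ other than the intensional ones hold in the denoted data tree.
Indeed, each atom that is not a comparison needs a constant number of states.
An inequality needs $O(k)$ states: store the name $j$ of the first marked node,
until $\nu_j$ or the second marked node is met. We take the product of these
automata.

We simulate this automaton with new predicates $\I{In}_q$ and $\I{Out}_q$, cf.\
\cite{GK}. Consider a transition from states $q_1,\ldots,q_\ell$, where
$\ell\leq2$, to a state $q$, on a symbol $\sigma$ marked with a set $Y$. Let
the conjunction $\varphi$ say that $u$ has label $\sigma$, that its children
are $u_1,\ldots,u_\ell$, and that $P'(u)$ holds for every intensional atom
$P'(y)$ in the body of $r$ with $y\in Y$. We use the rules
\begin{align*}
\I{In}_q(u)&\leftarrow\varphi,\ \I{In}_{q_1}(u_1),\ldots,\I{In}_{q_\ell}(u_\ell),\\
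\I{Out}_{q_i}(u_i)&\leftarrow\varphi,\ \I{Out}_q(u),\
   \I{In}_{q_j}(u_j)\text{ for }j\neq i,\\
P(u)&\leftarrow\varphi,\ \I{Out}_q(u),\
   \I{In}_{q_1}(u_1),\ldots,\I{In}_{q_\ell}(u_\ell)\qquad\text{if }x\in Y,
\end{align*}
and $\I{Out}_q(u)\leftarrow\Root(u)$ for accepting $q$. Here $\I{In}_q(u)$ says
that some marking of the subtree at $u$ leads to $q$. Dually, $\I{Out}_q(u)$
says that some marking of the rest of the term leads from $q$ at $u$ to
acceptance. In both cases the marked nodes must satisfy their intensional
atoms. So on proper terms, the new rules derive $P(u)$ exactly when $r$ does.

Let $Q'_1$ select the root if the input is a proper term with $\OK$ at all main
nodes. This is a bottom-up check, expressible over $\tau_{\I{GK}}$. Let $Q'_2$
select the root if $\I{Bad}$ holds somewhere. Both are
$\mD(\tau_{\I{GK}})$-queries computable in exponential time, and $(\PP,\UU)$
has a model iff $Q'_1\not\subseteq Q'_2$. Theorem~\ref{thm:known} decides this
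in doubly exponential time.
\end{proof}

\subsection{Query Containment for Tame Queries}

We now admit equalities, and come to the main result.

\begin{Theorem}\label{thm:tame}
The QCP for tame $\mD^\neg(\tau_{\op{vert}}\cup\{\sim,\not\sim\})$-queries on
unordered data trees is decidable and \ACK-complete.
\end{Theorem}

Hardness is shown in Proposition~\ref{prop:hard}. For the upper bound, first
eliminate $\Root$ and $\Leaf$, which are definable from $\Child$ by negation.
Lemma~\ref{lem:spec} then yields a specification $(\PP,\UU)$ to which
Section~\ref{sec:steps} applies. We have to decide whether it has a model.

A \emph{sequent} is a tuple $s=(g,H,H^*,\Pi)$. Here $g$ is a $\PP$-fact, $H$
and $H^*$ are finite sets of $\PP$-facts, and $\Pi$ is a finite set of
$\UU$-facts. Each of the three sets may contain at most $K$ wide facts. We say
that a fact is derivable in a data tree $t$ \emph{from $H$} if it is derivable
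when parent steps at the root of $t$ may take their premises from $H$. The
sequent $s$ is \emph{valid} if there is a data tree $t$ such that
\begin{enumerate}[(V1)]
\item $g$ is derivable at the root of $t$ from $H$,
\item $\OK$ is derivable at every node of $t$ from $H^*$, and
\item $\op{prof}(t)\sqsubseteq\Pi$.
\end{enumerate}
When $t$ is attached to a parent, the facts in $H$ must be derived there before
$g$ can be used. Those in $H^*$ may be derived at any time.

We write $(g,H,H^*,\Pi)\preceq(g',H',H'^*,\Pi')$ if $g=g'$, $H\subseteq H'$,
$H^*\subseteq H'^*$ and $\Pi\sqsubseteq\Pi'$. A \emph{copy} of a sequent is its
image under a permutation of $\NN$. Copies of valid sequents are valid. A set
$B$ of sequents \emph{covers} $s$ if $b\preceq s$ for a copy $b$ of a member of
$B$.

Let $a$ be a label, $d$ a value, and $W$ a finite, possibly empty set of
sequents $(g_j,H_j,H_j^*,\Pi_j)$. For a set $H$ of $\PP$-facts, let
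$\op{Der}(H)$ be the least set $D$ that contains the conclusion of
\begin{itemize}
\item each local step of $\PP$ at $(a,d)$ whose premises lie in $D$,
\item each parent step whose premise lies in $H$, and
\item each child step whose premise is some $g_j$ with $H_j\subseteq D$.
\end{itemize}
There is an \emph{inference} of a sequent $(g,H,H^*,\Pi)$ from $W$ at $(a,d)$ if
\[
g\in\op{Der}(H),\qquad
\{\OK\}\cup\bigcup_jH_j^*\subseteq\op{Der}(H^*),\qquad
\op{cl}_{a,d}\Bigl(\bigcup_j\Pi_j^\uparrow\Bigr)\sqsubseteq\Pi .
\]

\begin{Lemma}\label{lem:sound}
A sequent inferred from valid sequents is valid.
\end{Lemma}
\begin{proof}
Let $t_j$ witness the validity of the $j$-th member of $W$. Let $t$ have a root
with label $a$ and value $d$, and the $t_j$ as its immediate subtrees. For any
$H'$, every fact in $\op{Der}(H')$ is derivable at the root of $t$ from $H'$.
This follows by induction, using (V1) for $t_j$ in the case of a child step. We
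obtain (V1) for $t$, and (V2) at its root. Since $H_j^*\subseteq\op{Der}(H^*)$,
we also obtain (V2) at the nodes of $t_j$. Finally, (V3) follows from
\eqref{eq:prof} and monotonicity.
\end{proof}

Let $c:=1+n+3Kn+2^{5m}$. Say that an object is \emph{over} a set $S$ if all its
values lie in $S$. The algorithm starts with $B:=\emptyset$ and works in rounds
$i=0,1,\ldots$
\begin{quote}
In round $i$, search for an inference of a sequent $s$ that $B$ does not cover,
from a set $W$ of copies of members of $B$, at some $(a,d)$, such that $d$, $W$
and $s$ are over $\{1,\ldots,c^{i+2}\}$. If there is one, add $s$ to $B$ and go
to the next round. Otherwise stop.
\end{quote}
There are finitely many sequents over a finite set, so each round is an
exhaustive search that takes time elementary in $c^{i+2}$ and the size of the
specification. By Lemma~\ref{lem:sound}, all members of $B$ are valid.

\begin{Lemma}\label{lem:term}
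The algorithm stops, and it runs in Ackermannian time.
\end{Lemma}
\begin{proof}
For a sequent $s=(g,H,H^*,\Pi)$, list the values that occur in $g$ or in a wide
fact as $e_1,\ldots,e_q$. We have $q\leq n+3Kn$. The \emph{frame} of $s$ is
obtained by deleting the facts that contain an unlisted value, and renaming
$e_j$ to $j$. Each deleted fact is narrow, so it has the form $R(e)$ for one
unlisted value $e$. The \emph{type} of $e$ tells, for each such predicate $R$,
which of $H$, $H^*$ and $\Pi$ contain $R(e)$.

Associate a vector with $s$. It has one coordinate for each possible frame,
which is $1$ for the frame of $s$ and $0$ otherwise. It also has one coordinate
for each type, which counts the unlisted values of $s$ of that type. The
dimension is elementary in the size of the input.

Suppose that the vector of $s$ is componentwise at most that of $s'$. Then the
frames agree. So some permutation $\pi$ maps the list of $s$ to that of $s'$,
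and each unlisted value of $s$ to an unlisted value of $s'$ of the same type.
It follows that $\pi s\preceq s'$. Since the algorithm adds only sequents that
are not yet covered, their vectors satisfy the hypothesis of
Theorem~\ref{thm:dickson}.
\end{proof}

It remains to show that the bound on the number of values loses nothing. From
now on, $B$ is the set at termination.

\begin{Lemma}\label{lem:complete}
If $(\PP,\UU)$ has a model, then $B$ contains a sequent $(g,H,H^*,\Pi)$ with
$H^*=\emptyset$ and no alarm in $\Pi$.
\end{Lemma}
\begin{proof}
Let the algorithm stop in round $i$, and put $N:=c^{i+1}$. Then $N\geq n$, and
every member of $B$ contains at most $N$ values.

Let $T$ be a model. Apply the steps of $\PP$ in $T$, one at a time and for as
long as possible, but add a conclusion at a node only if the facts already at
that node do not subsume it. This process ends, as only values of $T$ occur.
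Let $F(v)$ be the final set of facts at $v$, and let $\op{time}(v,\varphi)$ be
the moment at which $\varphi$ was added at $v$. The set $F(v)$ has at most $K$
wide facts. By Lemma~\ref{lem:mono} and induction on derivations, it subsumes
every $\PP$-fact derivable at $v$. In particular, $\OK\in F(v)$.

For each $v$, choose $\Pi_v\subseteq\op{prof}(T_v)$ with at most $K$ wide facts
such that $\op{prof}(T_v)\sqsubseteq\Pi_v$. Let $p$ be the parent of $v$, and
put $F(p):=\emptyset$ if $v$ is the root. For $g\in F(v)$, define
\[
s(v,g):=\bigl(g,\ \{\psi\in F(p):\op{time}(p,\psi)<\op{time}(v,g)\},\
F(p),\ \Pi_v\bigr).
\]
We claim that $B$ covers every $s(v,g)$. Taking the root for $v$ and $\OK$ for
$g$ then proves the lemma, because the profile of $T$ contains no alarm.

The proof of the claim is by induction on the height of $v$. Fix $v$ and $g$,
and let $a:=\lambda(v)$ and $d:=\delta(v)$.

\medskip\noindent\emph{Justifications.}
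Relative to a fact $\varphi\in F(v)$, call a fact at $v$ or $p$ \emph{early} if
it was added there before $\op{time}(v,\varphi)$. A \emph{justification} of
$\varphi$ is one of the following:
\begin{enumerate}[(J1)]
\item a local step at $(a,d)$ with conclusion $\varphi$, whose premises are
early at $v$;
\item a parent step with conclusion $\varphi$, whose premise is early at $p$;
\item a child step from some $\psi$ to $\varphi$, together with a copy
$(\psi,H,H^*,\Pi)$ of a member of $B$, such that all facts in $H$ are early at
$v$, $H^*\subseteq F(v)$, and $\Pi^\uparrow\sqsubseteq\Pi_v$.
\end{enumerate}
Its \emph{prerequisites} are the facts that are required to be early. A
justification contains at most $N$ values.

Every $\varphi\in F(v)$ has a justification. This is clear if $\varphi$ was
added by a local step or a parent step. If it was added by a child step from
$\psi$ at a child $w$, the induction hypothesis gives a copy
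$(\psi,H,H^*,\Pi)\preceq s(w,\psi)$ of a member of $B$. This copy satisfies
(J3), since
$\Pi^\uparrow\sqsubseteq\op{prof}(T_w)^\uparrow\subseteq\op{prof}(T_v)
\sqsubseteq\Pi_v$.

\medskip\noindent\emph{Choosing few values.}
Let $S_0$ consist of $d$, the values in $g$, and the values in the wide facts
of $F(v)$, $F(p)$ and $\Pi_v$. Then $|S_0|\leq1+n+3Kn$. The \emph{colour} of a
value $e\in\NN\setminus S_0$ tells, for each predicate $R$ whose facts are
narrow and contain a value, which of $F(v)$, $F(p)$ and $\Pi_v$ contain $R(e)$.
There are at most $2^{3m}$ colours.

Consider a colour, and a set $Y$ of pairs $(u,R)$ with $u\in\{v,p\}$ such that
$R(e)\in F(u)$ for the values $e$ of this colour. For these values put
\[
\op{time}_Y(e):=\max\{\op{time}(u,R(e)):(u,R)\in Y\},
\]
where $\max\emptyset:=0$. \emph{Select} $N$ values of this colour for which
$\op{time}_Y$ is smallest, or all of them if there are fewer than $N$. Let $S$
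consist of $S_0$ and the values selected for any colour and any $Y$. Then
\[
|S|\ \leq\ |S_0|+2^{3m}\cdot2^{2m}\cdot N\ \leq\ cN\ =\ c^{i+2}.
\]

\medskip\noindent\emph{Moving justifications into $S$.}
We show that every $\varphi\in F(v)$ over $S$ has a justification over $S$.
Start with any justification $J$, and let $e\notin S$ be a value in $J$. The
prerequisites that contain $e$ are narrow, because $e\notin S_0$. Let $Y_e$ be
the set of pairs $(u,R)$ such that $R(e)$ is a prerequisite at $u$. Since $e$
was not selected, $S\setminus S_0$ contains $N$ values $e'$ with the colour of
$e$ and
\[
\op{time}_{Y_e}(e')\leq\op{time}_{Y_e}(e).
\]
As $J$ contains at most $N$ values, we can pick such an $e'$ for each $e$ so
that the $e'$ are distinct and do not occur in $J$. Let $\pi$ be the
permutation that swaps each $e$ with its $e'$.

Then $\pi J$ is over $S$. The permutation fixes $\varphi$, fixes $S_0$
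pointwise, and preserves colours. Hence it maps each of $F(v)$, $F(p)$ and
$\Pi_v$ onto itself, and it preserves the last two conditions in (J3). A
prerequisite over $S$ is fixed by $\pi$. Any other prerequisite has the form
$R(e)$ at a node $u$, and its image $R(e')$ satisfies
\[
\op{time}(u,R(e'))\leq\op{time}_{Y_e}(e')\leq\op{time}_{Y_e}(e)
<\op{time}(v,\varphi).
\]
So $\pi J$ is a justification of $\varphi$.

\medskip\noindent\emph{The inference.}
Fix a justification over $S$ for each $\varphi\in F(v)$ over $S$. Let $W$ be the
set of sequents $(g_j,H_j,H_j^*,\Pi_j)$ used in those of kind (J3). Induction on
$\op{time}(v,\varphi)$ shows that each such $\varphi$ lies in $\op{Der}(H')$
whenever $H'$ contains all facts over $S$ that are early at $p$ relative to
$\varphi$.

Let $H$ and $H^*$ consist of the facts over $S$ in the second and third
component of $s(v,g)$. Then $g\in\op{Der}(H)$. Furthermore, $\op{Der}(H^*)$
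contains all facts of $F(v)$ over $S$, and these include $\OK$ and the members
of each $H_j^*$. The set $\Pi':=\op{cl}_{a,d}(\bigcup_j\Pi_j^\uparrow)$ is over
$S$, and
\[
\Pi'\sqsubseteq\op{cl}_{a,d}(\Pi_v)\subseteq\op{prof}(T_v)\sqsubseteq\Pi_v.
\]
Choose $\Pi\subseteq\Pi'$ with at most $K$ wide facts and $\Pi'\sqsubseteq\Pi$.

We have found an inference of $s:=(g,H,H^*,\Pi)$ from $W$ at $(a,d)$, entirely
over $S$, and $s\preceq s(v,g)$. After renaming $S$ into
$\{1,\ldots,c^{i+2}\}$, it is among the inferences examined in round $i$. As the
algorithm stopped, $B$ covers $s$, and therefore $s(v,g)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tame}]
Run the algorithm, and test whether $B$ has a member with $H^*=\emptyset$ and
no alarm in $\Pi$. If so, a tree that witnesses its validity is a model, by
(V2), (V3) and Lemma~\ref{lem:steps}. If not, there is no model, by
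Lemma~\ref{lem:complete}. Lemma~\ref{lem:term} gives the time bound.
\end{proof}

\subsection{Lower Bounds for Query Containment}

A \emph{counter machine} has finitely many states, including $q_0$ and $q_f$,
and transitions $(q,o,q')$. The operation $o$ acts on a counter $i$ with values
in $\NN$. It is an increment $\op{inc}_i$, a decrement $\op{dec}_i$ (blocked at
zero), a reset $\op{reset}_i$, or a zero test $\op{zero}_i$. Runs start in $q_0$
with all counters zero.

\begin{Theorem}[Schnoebelen \cite{Schnoebelen}; Minsky \cite{Minsky}]
Reachability of $q_f$ is \ACK-hard for machines with increments, decrements and
resets. It is undecidable for two-counter machines with increments, decrements
and zero tests, also if both counters must be zero at the end.\markEnd
\end{Theorem}

Each reduction below consists of a query $Q_1$ and some \emph{forbidden}
patterns. The query $Q_2$ has a rule $\I{Bad}(x')\leftarrow\gamma$ for each
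forbidden pattern $\gamma$, with a new variable $x'$. Thus
$Q_1\not\subseteq Q_2$ iff $Q_1$ selects a node in some tree in which no
forbidden pattern has a match. Pairing increments with decrements by data
values is a standard device, cf.\ \cite{DL,FSeg09}.

\begin{Proposition}\label{prop:hard}
The QCP for $\mD(\tau_{\op{vert}}\cup\{\sim\})$-queries with at most one
comparison per rule is \ACK-hard.
\end{Proposition}
\begin{proof}
Take a machine with increments, decrements and resets. The labels are its
operations and a symbol $\op{start}$. The query $Q_1$ selects $\I{At}_{q_f}$
and has the rules
\begin{align*}
\I{At}_{q_0}(x)&\leftarrow\Root(x),\ \Label_{\op{start}}(x),\\
\I{At}_{q'}(y)&\leftarrow\I{At}_q(x),\ \Child(x,y),\ \Label_o(y)
   \qquad\text{for each transition }(q,o,q').
\end{align*}
If $o=\op{dec}_i$, we add the atoms $\Desc(z,y)$, $\Label_{\op{inc}_i}(z)$,
$z\sim y$ to the latter rule. For each $i$ we forbid
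\begin{enumerate}[(F1)]
\item a $\op{dec}_i$-node with a $\op{dec}_i$-descendant of the same value, and
\item an $\op{inc}_i$-node and a $\op{dec}_i$-descendant of the same value,
with a $\op{reset}_i$-node between them.
\end{enumerate}
Each of these patterns has one comparison.

A run to $q_f$ gives a path that witnesses $Q_1\not\subseteq Q_2$. Each
decrement takes the value of a not yet used increment of its counter since the
last reset, and every other node gets a new value.

Conversely, given a counterexample, the path from the root to the selected node
spells the operations of a sequence of transitions from $q_0$ to $q_f$. Each
decrement has an earlier increment of the same counter with the same value. By
(F1), different decrements have different increments. By (F2), the counter is
not reset in between. So no decrement is blocked, and the sequence is a run.
\end{proof}

Without a bound on the number of comparisons, undecidability is known
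\cite{ABMW,MMW}. The next theorem shows that it sets in as soon as we leave the
classes of Theorems~\ref{thm:neq} and~\ref{thm:tame} in one of three ways.

\begin{Theorem}\label{thm:undec}
On unordered data trees, the QCP is undecidable for
\begin{enumerate}[(a)]
\item $\mD(\tau'_u\cup\{\sim\})$ with at most one comparison per rule,
\item $\mD(\tau_{\op{vert}}\cup\{\sim\})$ with at most two comparisons per rule,
\item $\mD(\tau_{\op{vert}}\cup\{\sim,\not\sim\})$ with at most one equality
and at most one inequality per rule.
\end{enumerate}
\end{Theorem}
\begin{proof}
(a) Apply the construction of Proposition~\ref{prop:hard} to a two-counter
machine, with $\op{zero}_i$ in place of $\op{reset}_i$. Also forbid
$\Sib(x,y)$, so that the tree is a path, and forbid the analogue of (F1) for
increments. Add $\Desc(y,z)$, $\Label_{\op{dec}_i}(z)$, $z\sim y$ to the rules
for $\op{inc}_i$, and let $Q_1$ select only leaves that satisfy
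$\I{At}_{q_f}$.

In a counterexample, $\sim$ now pairs the increments of each counter
bijectively with later decrements, and no zero test of this counter lies inside
a pair. The value of the counter at any time is the number of pairs that have
begun but not ended. It is therefore zero at each zero test and at the end.
Conversely, every run to $q_f$ that ends with both counters zero admits such a
pairing, and so gives a counterexample.

(b) By inserting idle steps, we may assume that the machine acts alternately on
its two counters, beginning with the first. We write its operations as
$\op{inc}$, $\op{dec}$, $\op{zero}$ and $\op{skip}$.

A run is encoded by a path. It starts with a \emph{ruler} of nodes labeled $r$,
with distinct values. Two nodes labeled $s$ follow, and then one node for each
step, labeled by its operation. A node \emph{represents} the number $j$ if it
has the value of the ruler node at depth $j$. The two $s$-nodes represent $0$.
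The node of a step represents the content of the affected counter after the
step, so its grandparent represents the content before. Let
\begin{align*}
\chi_o&:=\ \Child(x,w),\ \Child(w,y),\ \Label_o(y),\\
\eta&:=\ \Label_r(z),\ \Label_r(z'),\ \Child(z,z'),\ \Desc(z',y),\\
\theta_{\op{skip}}&:=\ x\sim y,\\
\theta_{\op{zero}}&:=\ \I{Zero}(x),\ \I{Zero}(y),\\
\theta_{\op{inc}}&:=\ \eta,\ z\sim x,\ z'\sim y,\\
\theta_{\op{dec}}&:=\ \eta,\ z\sim y,\ z'\sim x.
\end{align*}
The query $Q_1$ selects $\I{At}_{q_f}$ and has the rules
\begin{align*}
\I{Zero}(y)&\leftarrow\Root(z),\ z\sim y,\\
\I{Ruler}(x)&\leftarrow\Root(x),\ \Label_r(x),\\
\I{Ruler}(y)&\leftarrow\I{Ruler}(x),\ \Child(x,y),\ \Label_r(y),\\
\I{At}_{q_0}(y)&\leftarrow\I{Ruler}(w),\ \Child(w,x),\ \Child(x,y),\\
  &\qquad\Label_s(x),\ \Label_s(y),\ \I{Zero}(x),\ \I{Zero}(y),\\
\I{At}_{q'}(y)&\leftarrow\I{At}_q(w),\ \chi_o,\ \theta_o
   \qquad\text{for each transition }(q,o,q').
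\end{align*}
We forbid an $r$-node with an $r$-descendant of the same value.

A run to $q_f$, encoded with a long enough ruler, is a counterexample.
Conversely, consider the path to the selected node of a counterexample. Its
$r$-nodes form an initial segment and have distinct values. By induction along
the path, every later node represents exactly one number, and $\theta_o$ ensures
that this number arises from that of the grandparent by the operation $o$. So
the path encodes a run to $q_f$.

(c) In the construction for (b), delete the last atom of $\theta_{\op{inc}}$
and of $\theta_{\op{dec}}$. Forbid, in addition, the two patterns
\[
\chi_{\op{inc}},\ \eta,\ z\sim x,\ z'\not\sim y
\qquad\text{and}\qquad
\chi_{\op{dec}},\ \eta,\ z\sim y,\ z'\not\sim x .
\]
If they have no match, the deleted atoms hold in every application of the
modified rules. They have no match in the encoding of a run, because there the
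remaining equality determines $z$, and hence $z'$.
\end{proof}

\subsection{Equivalence and Satisfiability}

Two queries are \emph{equivalent} if they select the same nodes in every data
tree. A query is \emph{satisfiable} if it selects a node in some data tree.

\begin{Corollary}
Equivalence and satisfiability are
\begin{enumerate}[(a)]
\item $2\EXP$-complete for both classes of queries in Theorem~\ref{thm:neq},
and
\item \ACK-complete for tame
$\mD^\neg(\tau_{\op{vert}}\cup\{\sim,\not\sim\})$-queries on unordered data
trees.
\end{enumerate}
\end{Corollary}
\begin{proof}
Equivalence amounts to two containment tests. A query is unsatisfiable iff it
is equivalent to the query $P(x)\leftarrow\Child(x,x)$. Finally, let $Q_1$ and
$Q_2$ have disjoint intensional predicates, with $G_1$ and $G_2$ distinguished.
Then $Q_1\subseteq Q_2$ iff their union, extended by
$\I{Ans}(x)\leftarrow G_1(x),\neg G_2(x)$, is unsatisfiable as a query for
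$\I{Ans}$. These reductions stay within each class of queries, and both
complexity classes are closed under complement. The claims follow from
Theorems~\ref{thm:neq} and~\ref{thm:tame}.
\end{proof}

\end{document}
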